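# Near-Optimal Ordering Adjustment for Bipartite Ranking Fairness with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking can be made fairer after training by changing how the protected groups are interleaved while keeping the order within each group. Cui, Pan, Zhang and Wang formulate this as maximizing AUC minus $\lambda$ times a disparity. Their main theorem concerns two groups and the extreme weights $\lambda=0$ and $\lambda\to\infty$. We give a global guarantee for every number of groups, every $\lambda$ and all three of their disparity metrics. Given sorted lists with $N$ instances in total, our algorithm comes within $(1+\lambda)\varepsilon$ of the optimum in time $O(N)+2^{2^{O(1/\varepsilon)}}$, with constants independent of the number of groups. When the group ROC curves are nearly concave, the time falls to $O(N)+2^{2^{O(1/\sqrt\varepsilon)}}$. For the xAUC and URF metrics, we prove that this last dependence on $\varepsilon$ is optimal under the Exponential Time Hypothesis. For the PRF metric, in contrast, we give a polynomial-time algorithm whose error is the concavity defect plus a discretization term.

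## 1 Introduction

Risk scores determine who is served first in hospitals and at banks. A score with a high AUC may nevertheless place the positives of one group below the negatives of another unusually often. Metrics such as xAUC [2] and pairwise ranking fairness (PRF) [3] measure this effect.

Cui *et al.* [1] address it with xOrder, a quadratic-time dynamic program that merges two ranked lists. Its objective is $\mathrm{AUC}-\lambda\Delta$, where $\Delta$ is the disparity in xAUC, PRF or unsupervised ranking fairness (URF). Their Theorem 1 states that xOrder is optimal at $\lambda=0$. It also bounds the disparity as $\lambda\to\infty$, for example by $\max(1/n_1^a,1/n_1^b)$ for xAUC, where $n_1^a,n_1^b$ count the positives of the two groups.

That theorem does not compare the output with the optimum when $0<\lambda<\infty$. Nor does it cover their two extensions to $K$ groups, one of which fills a $K$-dimensional table. Yet $K$ grows quickly when sensitive attributes are crossed, and $\Delta$ is a maximum over all pairs of groups, however small those groups are.

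In this paper both $K$ and $\lambda$ are part of the input. Our contributions are as follows.

- **A linear-time approximation scheme (Theorem 1).** We approximate the global optimum, and the entire utility–fairness frontier, to any fixed accuracy. This holds for all three metrics, with no assumption on group sizes or ROC curves.
- **A polynomial-time algorithm for PRF (Theorem 2).** It is near-optimal when the ROC curves are nearly concave. Its final step also extends the PRF disparity bound of [1] to $K$ groups.
- **A matching lower bound (Theorem 3).** For xAUC and URF, accuracy $\Theta(1/\log^2K)$ is NP-hard. Under the Exponential Time Hypothesis (ETH), the optimal dependence on $\varepsilon$ for nearly concave inputs is therefore $2^{2^{\Theta(1/\sqrt\varepsilon)}}$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the algorithms, Section 5 the lower bound, and Section 6 concludes. The proofs are in the Appendices.

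## 2 Related Works

**Ranking fairness.** The closest work is [1], whose model and objective we adopt. Other post-processors transform the scores by a parametric monotone map [2] or by partial optimal transport [4]. Narasimhan *et al.* [5] impose pairwise constraints during training, through surrogate objectives.

Optimality guarantees are known for neighboring problems. Kleindessner *et al.* [6] use dynamic programming over pair counts for fair ordinal thresholds. Ferrara *et al.* [7] find the closest ranking under a single pairwise parity constraint. An additive scheme for arbitrarily many groups is given in [8], for rank aggregation with top-$k$ quotas. These results do not treat AUC under a constraint between every two of many groups. We know of no earlier approximation scheme or hardness theorem for that problem.

**Combinatorial tools.** At $\lambda=0$ our problem is single-machine scheduling of chains with unit processing times and the labels as weights, which is solvable in polynomial time [9]. For $\lambda>0$ we use the familiar practice of rounding inputs to finitely many types, together with a copying step in the spirit of Zykov symmetrization. Our lower bound builds on Karp's reduction to feedback arc set [10] and McGarvey's mirrored ballots [11]. It also uses the Gilbert–Varshamov construction and a comparison of inversions with displacements modeled on [12].

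## 3 Bipartite Ranking Fairness Problem

### 3.1 Notations

There are $K\ge2$ groups. Group $a$ is a sorted list of $n^a$ instances, of which $n_1^a\ge1$ are positive and $n_0^a\ge1$ are negative. The totals are $N,n_1,n_0$, and we put $p_a=n_1^a/n_1$ and $q_a=n_0^a/n_0$. An *ordering* merges the lists and preserves the order within each. We write $x\prec y$ when $x$ is ranked above $y$.

Let $v_a(i)=(F_a(i),T_a(i),G_a(i))$ record the fractions of the negatives, of the positives and of all instances of $a$ that lie among its first $i$ entries. Put $V_a=\{v_a(i):0\le i\le n^a\}$. Distances between points use the maximum norm, and distances between sets are Hausdorff distances.

**Definition 1 (Concavity defect).** Let $\mathrm{ROC}_a(u)=\max\{T_a(i):F_a(i)\le u\}$ for $u\in[0,1]$, and let $\overline{\mathrm{ROC}}_a$ be its least concave majorant. The concavity defect is
$$\sigma=\max_a\|\overline{\mathrm{ROC}}_a-\mathrm{ROC}_a\|_\infty .$$

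A small defect is natural, since a score calibrated within a group has a concave population ROC curve in that group.

### 3.2 Disparity Metrics with Multiple Protected Groups

Let $X_{ab}$ be the probability that a random positive of $a$ precedes a random negative of $b$. We allow $a=b$; the value $X_{aa}$ does not depend on the ordering. For random instances $x$ of $a$ and $y$ of $b$, let $U_{ab}=\Pr[x\prec y]-\Pr[y\prec x]$.

**Definition 2 (Utility and disparities [1]–[3]).**
$$\mathrm{PRF}_a=\sum_bq_bX_{ab},\qquad \mathrm{AUC}=\sum_ap_a\mathrm{PRF}_a,$$
$$\Delta\mathrm{xAUC}=\max_{a,b}|X_{ab}-X_{ba}|,\quad \Delta\mathrm{URF}=\max_{a,b}|U_{ab}|,\quad \Delta\mathrm{PRF}=\max_{a,b}|\mathrm{PRF}_a-\mathrm{PRF}_b|.$$

### 3.3 Problem Formulation

Fix one of these disparities $\Delta$ and a rational $\lambda\ge0$. Let
$$J(o)=\mathrm{AUC}(o)-\lambda\Delta(o),\qquad J^*=\max_oJ(o).$$
Since $J$ takes values in $[-\lambda,1]$, we call $o$ *$\varepsilon$-optimal* if $J(o)\ge J^*-(1+\lambda)\varepsilon$.

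## 4 Algorithm

### 4.1 An Approximation Scheme for All Three Metrics

We collect similar groups into bundles whose members advance through the ranking together. The number of bundles is bounded in terms of $\varepsilon$ alone. For $0<\varepsilon\le1$, set
$$m=\lceil108/\varepsilon\rceil,\qquad \eta=6/m,\qquad \beta=1/(4m^3).$$

**Templates.** The *signature* of $a$ is the chain of distinct points $\lfloor m v_a(i)\rfloor/m$. It runs from $\mathbf 0$ to $\mathbf 1$ in at most $3m$ steps, and each step leaves $F$ or $T$ unchanged. Call $a$ *short* if $n^a\le m$, and *long* otherwise.

- A short group has a signature with exactly $n^a$ steps. This signature is its *template*.
- For a long group, each step of the signature increases $G$ by at most $1/m$. Among the signatures of long groups, choose a maximal family with pairwise distances greater than $5/m$. Each long group takes as its template a member of this family within $5/m$ of its signature.

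In both cases $V_a$ is within $\eta$ of the template of $a$.

**Bundles.** Give group $a$ the weight $\mu_a=p_a+q_a$. Classify the groups by whether they are short, by template, and by $\lfloor mp_a/\mu_a\rfloor$. A group of weight at least $\beta$ is a bundle by itself. Pack the other groups of each class greedily, closing a bundle when its weight reaches $\beta$. A bundle with several members thus has weight below $2\beta$. We write $p_B,q_B,\mu_B$ for sums over a bundle $B$.

**Blocks.** Suppose chains $u_0\le\dots\le u_k$ and $u'_0\le\dots\le u'_l$ run from $\mathbf 0$ to $\mathbf 1$ and are within distance $\eta$. Define
$$\varphi(0)=0,\qquad \varphi(j)=\max\{i:u'_i\le u_j+\eta\mathbf 1\}\quad(j\ge1).\tag{1}$$
Then $\varphi$ is nondecreasing and $\varphi(k)=l$. Also $\|u'_{\varphi(j)}-u_j\|\le\eta$, because for $j\ge1$ some $u'_i$ within $\eta$ of $u_j$ takes part in the maximum.

Let the template of $B$ have $k_B$ steps. Apply (1) from the template to $V_a$ to cut each long member $a$ into $k_B$ possibly empty blocks. Cut short members into single instances. Every cut point is within $\eta$ of the corresponding template point.

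**Words.** A *word* $w$ is a sequence containing each letter $B$ exactly $k_B$ times. It defines an ordering $o_w$. The $j$-th occurrence of $B$ outputs the $j$-th blocks of all its members, in increasing group order for odd $j$ and decreasing group order for even $j$.

Words can be evaluated from the templates alone. For distributions $P,P'$ on the integers and independent $s\sim P$, $s'\sim P'$, let
$$\Phi(P,P')=\Pr[s<s']+\tfrac12\Pr[s=s'].$$
Placing the $j$-th increment of the template of $B$ at the $j$-th occurrence of $B$ gives distributions $F_B,T_B,G_B$ on the positions of $w$. Put
$$\widehat X_{BC}=\Phi(T_B,F_C),\qquad \widehat U_{BC}=2\Phi(G_B,G_C)-1.$$
Definition 2, applied to bundles, now gives $\widehat{\mathrm{AUC}}(w)$ and $\widehat\Delta(w)$.

For URF we replace $\widehat\Delta$ by $\max(\widehat\Delta,\delta_0)$. Here $\delta_0$ is the largest $1/n^2$ over bundles containing at least two short groups of odd length $n$, or zero if there is no such bundle.

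> **Algorithm 1: bundled ordering adjustment**
>
> **Input:** the sorted lists, the metric, $\lambda$ and $\varepsilon$.
>
> 1. Compute the templates, bundles and blocks.
> 2. Enumerate all words and select one maximizing $\widehat{\mathrm{AUC}}(w)-\lambda\widehat\Delta(w)$.
>
> **Output:** the ordering $o_w$.

**Theorem 1.** *For every $K$, every $\lambda\ge0$ and each of the three metrics, Algorithm 1 returns an $\varepsilon$-optimal ordering in*
$$O(N)+2^{2^{O(1/\varepsilon)}}$$
*arithmetic operations. If $\sigma\le\varepsilon/109$, it uses $O(N)+2^{2^{O(1/\sqrt\varepsilon)}}$ operations. All implied constants are absolute.*

*Moreover, for every ordering $o$ there is a word $w$ with $\mathrm{AUC}(o_w)\ge\mathrm{AUC}(o)-\varepsilon$ and $\Delta(o_w)\le\Delta(o)+\varepsilon$ for all three metrics at once.*

Appendix A contains the proof. The guarantee survives if we return the better of $o_w$ and any other candidate. Using the schedule of [9] as a candidate gives exact optimality at $\lambda=0$ for all $K$. For $K=2$, using the output of xOrder retains the limiting disparity bounds of [1].

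### 4.2 A Polynomial-Time Algorithm for PRF

PRF compares each group with the pooled negatives, and this permits a linear relaxation. Let $x_a(t)$ represent the number of negatives of $a$ among the first $t$ negatives, for $0\le t\le n_0$. In the real variables $x,z,c,\delta$, consider
$$\begin{aligned}
\text{maximize }\ &\sum_ap_az_a-\lambda\delta\\
\text{subject to }\ &0=x_a(0)\le\dots\le x_a(n_0)=n_0^a,\qquad \sum_ax_a(t)=t,\\
&z_a\le\frac1{n_0}\sum_{t=0}^{n_0-1}\overline{\mathrm{ROC}}_a\!\left(\frac{x_a(t)}{n_0^a}\right),\qquad c\le z_a\le c+\delta .
\end{aligned}\tag{2}$$
The majorants are concave and piecewise linear, so (2) can be written as a linear program of polynomial size. We round its solution and then move down the groups whose PRF is too high.

**Theorem 2.** *Let $\Delta=\Delta\mathrm{PRF}$ and $\xi=(K-1)/(n_0\min_an_1^a)$. For every $K$ and $\lambda\ge0$, an ordering with*
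$$J(o)\ge J^*-\sigma-\lambda\xi$$
*can be computed in polynomial time. Whatever the value of $\sigma$, an ordering with $\Delta\mathrm{PRF}\le\xi$ can also be computed in polynomial time.*

Appendix B contains the rounding procedure and the proof.

## 5 Complexity Discussion

We now show that the double exponential in Theorem 1 is necessary. We use ETH [13] in the form that 3-SAT on $s$ variables cannot be decided in time $2^{o(s)}$.

**Theorem 3.** *Let $\Delta$ be $\Delta\mathrm{xAUC}$ or $\Delta\mathrm{URF}$. Computing an $\varepsilon$-optimal ordering is NP-hard even on inputs with $\varepsilon=\Theta(1/\log^2K)$, $0<\lambda\le1$, $\sigma\le\varepsilon^2$, and groups of equal size $(\log K)^{O(1)}$. Consequently, even on these inputs:*

1. *no algorithm runs in time polynomial in $N$ and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$;*
2. *no algorithm runs in time $2^{2^{o(1/\sqrt\varepsilon)}}N^{O(1)}$, unless ETH fails.*

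The proof, in Appendix C, encodes a graph on $K$ nodes using only $O(\log K)$ levels of risk. The inputs it constructs also satisfy $\xi\le\varepsilon$. On these same lists, Theorem 2 therefore finds an $\varepsilon$-optimal ordering for PRF in polynomial time.

## 6 Conclusion

The objective of xOrder can be approximated globally for any number of groups and any trade-off weight, in linear time at fixed accuracy. For xAUC and URF on nearly concave inputs, our dependence on the accuracy is optimal under ETH. For arbitrary ROC curves, the top exponent lies between $1/\sqrt\varepsilon$ and $1/\varepsilon$, and we leave its order open. Our guarantees concern the given sample, as in [1]. The constants of Algorithm 1 are too large for direct use, and we report no experiments.

## Appendix A: Proof of Theorem 1

Identify distributions with their distribution functions. We have $\Phi(P,P')=\mathbb E_{s'\sim P'}[P(s'-1)+P(s')]/2$ and $\Phi(P,P')=1-\Phi(P',P)$. Changing one argument at a time gives
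$$|\Phi(P,P')-\Phi(\tilde P,\tilde P')|\le\|P-\tilde P\|_\infty+\|P'-\tilde P'\|_\infty.\tag{3}$$

**Lemma 1.** *For every word $w$ and all $a\in B$, $b\in C$, including $a=b$, we have $|X_{ab}(o_w)-\widehat X_{BC}|\le4\eta$. For each metric,*
$$\mathrm{AUC}(o_w)\ge\widehat{\mathrm{AUC}}(w)-4\eta,\qquad \Delta(o_w)\le\widehat\Delta(w)+8\eta .$$

*Proof.* Assign to each instance the position of the letter that outputs it. The three resulting distribution functions of a group are within $\eta$ of those of its bundle.

If $B\ne C$, there are no ties. By (3), the error is at most $2\eta$ for $X_{ab}$ and $4\eta$ for $U_{ab}$.

Let $B=C$. Each template step fixes $T$ or $F$. At that step, either every member outputs at most a $2\eta$ fraction of its positives, or every member outputs at most a $2\eta$ fraction of its negatives. A random positive of $a$ and a random negative of $b$ therefore tie with probability at most $4\eta$. Resolving ties changes $\Phi$ by at most $2\eta$, and (3) contributes another $2\eta$. This proves the bound on $X_{ab}$, and with it the claims for AUC, xAUC and PRF.

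It remains to bound $U_{ab}$ for distinct $a,b\in B$. If they are long, each block holds at most a $2\eta+1/m\le3\eta$ fraction of its group, so ties have probability at most $3\eta$. As $\widehat U_{BB}=0$, we get $|U_{ab}|\le4\eta+3\eta$. If they are short, of length $n$, the pairs with different indices cancel and those with equal indices alternate in sign. Hence $|U_{ab}|=(n\bmod2)/n^2\le\delta_0$. ∎

**Lemma 2.** *For every ordering $o$ there is a word $w$ such that, for all three metrics,*
$$\widehat{\mathrm{AUC}}(w)\ge\mathrm{AUC}(o)-6\eta,\qquad \widehat\Delta(w)\le\Delta(o)+10\eta .$$

*Proof.* Let $T_a^o,F_a^o$ be the distribution functions of the positions in $o$ of the positives and negatives of $a$. Put $T=\sum_ap_aT_a^o$ and $F=\sum_aq_aF_a^o$.

*Choosing representatives.* Independently for each bundle, choose $r(B)=a\in B$ with probability $\mu_a/\mu_B$. Put $\tilde T=\sum_Bp_BT^o_{r(B)}$ and $\tilde F=\sum_Bq_BF^o_{r(B)}$. The ratios $p_a/\mu_a$ within a bundle differ by at most $1/m$, and $\sum_a\mu_a=2$. Thus
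$$\|\mathbb E\tilde T-T\|_\infty\le\sum_B\sum_{a\in B}\mu_a\left|\frac{p_B}{\mu_B}-\frac{p_a}{\mu_a}\right|\le\frac2m .$$
Only bundles with several members contribute variance, so $\operatorname{Var}\tilde T(t)\le\frac14\cdot2\beta\sum_Bp_B=\beta/2$. By Chebyshev's inequality, $\tilde T(t)$ deviates from its mean by more than $1/m$ with probability at most $1/(8m)$. Both estimates also hold for $\tilde F$, since $q_a/\mu_a=1-p_a/\mu_a$.

For $1\le j\le m$, let $t_j$ be the first position at which $\mathbb E\tilde T\ge j/m$. Apply the deviation bound at the $2m$ positions $t_j-1,t_j$, and at the analogous positions for $\tilde F$. With probability at least $1/2$, all these deviations are at most $1/m$. Monotonicity then bounds the deviations by $2/m$ everywhere. We may therefore fix representatives with
$$\|\tilde T-T\|_\infty\le4/m,\qquad \|\tilde F-F\|_\infty\le4/m.\tag{4}$$

*Building the word.* Delete all other groups from $o$. Apply (1) from $V_{r(B)}$ to the template of $B$, and replace the $i$-th instance of $r(B)$ by $\varphi(i)-\varphi(i-1)$ copies of $B$. The result is a word $w$.

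Label each letter by the position in $o$ from which it came. On these labels, the distribution functions of $B$ are within $\eta$ of those of $r(B)$, and different bundles never tie. Hence
$$|\widehat X_{BC}-X_{r(B)r(C)}(o)|\le4\eta,\qquad |\widehat U_{BC}-U_{r(B)r(C)}(o)|\le4\eta.\tag{5}$$
For $B\ne C$ this follows from (3). For $B=C$, the first bound is Lemma 1 with $a=b$, and both terms in the second are zero.

Inequality (5) settles xAUC. It also settles URF, because every ordering has $\Delta\mathrm{URF}\ge\delta_0$: a sum of an odd number of signs is nonzero.

Finally, by (3) and (4), the sum $\sum_Cq_CX_{r(B)r(C)}=\Phi(T^o_{r(B)},\tilde F)$ is within $4/m$ of $\mathrm{PRF}_{r(B)}(o)$. Its average with weights $p_B$ is $\Phi(\tilde T,\tilde F)$, which is within $8/m$ of $\mathrm{AUC}(o)$. Together with (5) and $8/m\le2\eta$, this gives the claims for PRF and AUC. ∎

We use Bronshtein's theorem [14] in the following form. The concave $1$-Lipschitz functions $[0,2]\to[-1,1]$ can be covered by $2^{O(\delta^{-1/2})}$ balls of radius $\delta$ in the supremum norm.

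**Lemma 3.** *There are $2^{O(m)}$ possible signatures. If $\sigma\le1/m$, the algorithm uses $2^{O(\sqrt m)}$ templates.*

*Proof.* A signature is a subset of a monotone grid path with $3m$ unit steps. There are at most $3^{3m}2^{3m+1}$ such subsets.

Suppose $\sigma\le1/m$. If a negative precedes a positive in $a$, then $\mathrm{ROC}_a$ jumps by at least $1/n_1^a$ at a point of $(0,1]$. Its majorant is continuous, so $\sigma\ge1/n_1^a$. A short group has $n_1^a<m$ and must therefore list all its positives first. This leaves at most $m^2$ short templates.

For a long group, join the points $(F_a(i),T_a(i))$ into a staircase and describe it by $T-F=\psi_a(T+F)$. Describe the upper boundary of its convex hull, from $(0,0)$ to $(1,1)$, by $\bar\psi_a$ in the same way. Then $\bar\psi_a$ is concave and $1$-Lipschitz. If $(F,T)$ lies on the staircase and $(F-x,T+x)$ lies on that boundary with $x>0$, then $\mathrm{ROC}_a(F-x)\le T$, so $x\le\sigma$. Thus $0\le\bar\psi_a-\psi_a\le2/m$.

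Partition the long groups into $2^{O(\sqrt m)}$ parts within which the functions $\bar\psi_a$ differ by at most $2/m$. Refine the partition by $\min(n_1^a,m)$, $\min(n_0^a,m)$ and $\lfloor m\pi_a\rfloor$, where $\pi_a=n_1^a/n^a$. There are still $2^{O(\sqrt m)}$ parts.

Let $a,b$ lie in one part. Then $\|\psi_a-\psi_b\|_\infty\le4/m$, so each vertex of the staircase of $a$ is within $2/m$ of a point $z$ on that of $b$. Suppose $z$ lies on a vertical step; the horizontal case is symmetric.

- If $n_1^b\ge m$, an endpoint of this step is within $1/m$ of $z$.
- Otherwise $n_1^a=n_1^b$, so the height of $z$ is within $2/m$ of a multiple of $1/n_1^b$. An endpoint of the step is then within $2/m$ of $z$.

Each vertex of $a$ is thus within $4/m$ of a vertex of $b$, and conversely. Since $G_a=\pi_aT_a+(1-\pi_a)F_a$, the sets $V_a,V_b$ are within $5/m$. Rounding down to multiples of $1/m$ preserves this bound. Each part therefore supplies at most one template. ∎

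*Proof of Theorem 1.* Lemmas 1 and 2 together lose at most $10\eta$ in AUC and $18\eta\le\varepsilon$ in disparity. This proves the last assertion. Applying Lemma 2 to an optimal ordering and Lemma 1 to the selected word gives $J(o_w)\ge J^*-10\eta-18\eta\lambda$.

With $M$ templates there are $R\le8m^3+2(m+1)M$ bundles, since each class has at most one bundle of weight below $\beta$. There are at most $R^{3mR}$ words, each evaluated in time polynomial in $R$ and $m$. Lemma 3 and $\varepsilon/109\le1/m$ give the two stated bounds on the enumeration.

Signatures are computed by scanning the lists and are stored in a trie of size $2^{O(m)}$. Choosing templates takes $2^{O(m)}$ operations, which both bounds absorb. Cutting and outputting a group $a\in B$ takes $O(n^a+k_B)=O(n^a)$ operations. ∎

## Appendix B: Proof of Theorem 2

**Lemma 4.** *Given an ordering with PRF values $y_a$ and a number $\delta\ge0$, one can compute in polynomial time an ordering with $\Delta\mathrm{PRF}\le\delta+\xi$ and $\mathrm{PRF}_a\ge\min(y_a,\ \min_by_b+\delta)$ for every $a$.*

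*Proof.* Give each instance an integer key, initially its position. Rank by increasing key, breaking ties by group index. A *step* of group $a$ adds one to the key of one of its instances, and successive steps of $a$ cycle through its list from bottom to top. Keys within a group stay strictly increasing and span at most $N$.

In one step, an instance passes at most one instance of each other group. So $\mathrm{PRF}_a$ falls by at most $\xi$, and no other PRF value falls. While some $a$ has $\mathrm{PRF}_a>\min_b\mathrm{PRF}_b+\delta+\xi$, perform a step of $a$. After the step, $\mathrm{PRF}_a$ still exceeds the previous minimum by more than $\delta$. Hence the minimum never decreases, and both claimed bounds hold on termination.

The minimum takes at most $\sum_a(n_1^an_0+1)\le N^2$ values. While it is constant, the set of minimizers can only shrink. Some group $b$ is therefore a minimizer throughout that period and takes no step. A group that takes a step has larger PRF than $b$, so it does not lie entirely below $b$. Its smallest key is thus at most the largest key of $b$. The largest key overall grows by at most $N+1$ per period. All keys are therefore $O(N^3)$, and there are $O(N^4)$ steps. ∎

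*Proof of Theorem 2.* In any ordering, the fraction of the positives of $a$ preceding the $(t+1)$-st negative is at most $\mathrm{ROC}_a(x_a(t)/n_0^a)$. Every ordering thus gives a feasible point of (2) with $z_a=\mathrm{PRF}_a$ and $\delta=\Delta\mathrm{PRF}$. The optimum of (2) is at least $J^*$.

Take an optimal solution. Give the $k$-th negative of $a$ the deadline $\min\{t:x_a(t)\ge k\}$. Following the classical earliest-deadline rule, sort the negatives by deadline, respecting list order in ties. Exactly $\sum_a\lfloor x_a(t)\rfloor\le t$ negatives have deadline at most $t$, so all of them are among the first $t$. Insert each positive directly after its predecessor in its list, or at the top if it has none. Since $\mathrm{ROC}_a(\lfloor x\rfloor/n_0^a)=\mathrm{ROC}_a(x/n_0^a)$, the resulting PRF values satisfy $y_a\ge z_a-\sigma$.

Apply Lemma 4 with the optimal $\delta$. As $\min_by_b+\delta\ge c+\delta-\sigma\ge z_a-\sigma$, the output has $\mathrm{PRF}_a\ge z_a-\sigma$ for all $a$ and disparity at most $\delta+\xi$. This proves the first assertion. The second is Lemma 4 with $\delta=0$. ∎

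## Appendix C: Proof of Theorem 3

We use the following result of Feige, Halldórsson, Kortsarz and Srinivasan [15]. For some rational $\gamma_0\in(0,1)$, it is NP-hard to distinguish $5$-regular graphs that are $3$-colorable (YES) from those in which every $3$-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic (NO). We may assume that the input graph $\Gamma$ is larger than any fixed constant.

### C.1 A Directed Graph

Let $H$ be the Cartesian product of $\Gamma$ with a triangle. It is $7$-regular and has $\nu=3|V(\Gamma)|$ vertices. In the YES case $H$ is $3$-colorable: add $i$ modulo $3$ to the colors in the $i$-th copy of $\Gamma$.

An independent set of $H$ is a proper partial $3$-coloring of $\Gamma$. In the NO case, such a coloring omits at least $\gamma_0|V(\Gamma)|/2$ vertices, since each omitted vertex meets five edges. Independent sets of $H$ then have size at most $(1/3-\gamma)\nu$, where $\gamma=\gamma_0/6$.

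For each vertex $v$ of $H$, create nodes $v',v''$ and a *soft* arc $v'\to v''$. For each edge $uv$, create *hard* arcs $u''\to v'$ and $v''\to u'$. There are $K=2\nu$ nodes, $\nu$ soft arcs and $7\nu$ hard arcs. Every node meets eight arcs, and no two arcs join the same pair. For a linear order of the nodes, put $s_e=1$ if the arc $e$ is forward (its tail comes first), and $s_e=-1$ otherwise.

**Lemma 5.** *In the YES case there are three linear orders such that each hard arc is forward in all three and each soft arc is forward in exactly one. In the NO case every linear order has $\sum_es_e\le(20/3-2\gamma)\nu$.*

*Proof.* For each color class $I$, list the four sets $\{v'':v\notin I\}$, $\{v':v\in I\}$, $\{v'':v\in I\}$, $\{v':v\notin I\}$ in this order. This gives the three orders.

In the NO case, let $S$ be the set of vertices whose soft arcs are forward, and let $k$ hard arcs be backward. Each edge inside $S$ has a backward hard arc, since otherwise $u'\prec u''\prec v'\prec v''\prec u'$. Deleting at most $k$ vertices thus makes $S$ independent. The number of forward arcs is therefore $7\nu+|S|-k\le(22/3-\gamma)\nu$, out of $8\nu$. ∎

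### C.2 Encoding the Arcs with Few Levels

Partition the soft arcs into $128$ induced matchings, some possibly empty, and do the same for the hard arcs. Here *induced* means that no arc outside the matching has both endpoints covered by it. Greedy coloring suffices, because each arc conflicts with at most $127$ others.

Let $d=\lceil\log_2K\rceil$ and $Q=4^{32}$. A string in $[Q]^d$ agrees in at least $d/32$ coordinates with at most $2^dQ^{d-d/32}=Q^d/2^d$ strings. Greedy selection therefore finds $K$ strings with pairwise agreement below $d/32$, in time $K^{O(1)}$. Within each matching, give distinct selected strings $c_e$ to the arcs.

A *window* is a set of $\Lambda=2(Q+2)$ consecutive levels, in which every node receives one level. Let $\rho=2$ for soft matchings and $\rho=4$ for hard matchings. For each matching $M$ and coordinate $r\in[d]$, create $\rho$ copies of the following pair of windows.

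- Put both endpoints of each $e\in M$ in bucket $c_e(r)$. Put uncovered nodes of the form $v'$ in bucket $Q+1$, and those of the form $v''$ in bucket $Q+2$.
- In the first window, a node in bucket $k$ receives local level $2k$ if it is the tail of an arc of $M$, and $2k-1$ otherwise.
- In the second window, use the same rule with $k$ replaced by $Q+3-k$.

Add $3d$ *free* windows, in which all nodes receive local level $1$. Concatenating everything gives $W=1539d$ windows and levels $1,\dots,L$, where $L=\Lambda W$. Let $\ell_a(j)$ be the level of node $a$ in window $j$, and put
$$\omega(a,b)=\sum_{j=1}^W\operatorname{sgn}(\ell_b(j)-\ell_a(j)).$$

**Lemma 6.** *The endpoints of an arc $a\to b$ share a level only in free windows. We have $\omega(a,b)=-4d$ if the arc is soft and $\omega(a,b)=-8d$ if it is hard. For nonadjacent nodes, $|\omega(a,b)|\le2d$.*

*Proof.* Two nodes in different buckets contribute opposite signs in the two windows of a pair. The endpoints of an arc outside $M$ lie in different buckets, because at most one is covered and they have different forms. An arc of $M$ contributes $-2$ in each of its $\rho d$ pairs.

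Nonadjacent nodes contribute only when they are covered by distinct arcs of $M$ whose strings agree at $r$. A node is covered by eight matchings, so the total is at most $8\cdot(d/32)\cdot4\cdot2=2d$ in absolute value. ∎

### C.3 The Ranking Instance

Each node $a$ becomes a group. Its list consists of $W$ consecutive *cells* of $h=L^5$ instances, and the instances of cell $j$ have level $\ell_a(j)$. Each group has size $n=Wh$, and $N=Kn$.

Let $\kappa\in(0,1/8]$ be a rational constant, fixed in C.4. An instance $x$ of level $\ell(x)$ has risk $\theta_x=1/2-\kappa\ell(x)/L$. Choose the binary labels so that the number of positives in each prefix of a list is the floor of the total risk of that prefix.

Risks are nonincreasing along each list and lie in $[3/8,1/2]$. The normalized partial sums of $(1-\theta_x,\theta_x)$ therefore lie on the graph of a concave function with slopes in $[0,2]$. They are spaced $O(1/n)$ apart and are within $O(1/n)$ of the points $(F_a(i),T_a(i))$. Hence $\sigma=O(1/n)$.

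Call a pair of instances *inverted* if the one with the strictly larger level comes first. Call an ordering *sorted* if it has no inverted pair. Let $Z(o)$ be the sum of $|\ell(x)-\ell(y)|$ over inverted pairs, and let $I_{ab}$ count the inverted pairs between groups $a$ and $b$.

**Lemma 7.** *If $o'$ is sorted and $o$ is any ordering, then*
$$\mathrm{AUC}(o)\le\mathrm{AUC}(o')-\frac{4\kappa Z(o)}{LN^2}+\frac6n .$$

*Proof.* Let $P(t)$ count the positives among the first $t$ positions, and let $\Theta(t)$ be the total risk in those positions. Then
$$n_1n_0\,\mathrm{AUC}=\sum_{t=1}^NP(t)-\frac{n_1(n_1+1)}2,\qquad 0\le\Theta(t)-P(t)<K.$$
Also $\sum_t\Theta(t)=\sum_x\theta_x+\sum_{x\prec y}\theta_x$, which is smaller for $o$ than for $o'$ by exactly $\kappa Z(o)/L$. Thus $n_1n_0(\mathrm{AUC}(o')-\mathrm{AUC}(o))\ge\kappa Z(o)/L-KN$. Finally, $N/4\le n_1\le N/2$ gives $3N^2/16\le n_1n_0\le N^2/4$. ∎

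**Lemma 8.** *If $Z(o)\le\zeta^2N^2/L$ with $\zeta>0$, then the average of $I_{ab}/n^2$ over the arcs $a\to b$ is at most $16\zeta/W$.*

*Proof.* For the instance $x$ at position $t$, let $\ell^*(x)$ be the $t$-th smallest level, counted with multiplicity. Put $D(x)=|\ell^*(x)-\ell(x)|$. For each $j$, the sets
$$\{x:\ell(x)\le j<\ell^*(x)\}\quad\text{and}\quad\{y:\ell^*(y)\le j<\ell(y)\}$$
have the same size $k_j$. Each pair from these two sets is inverted and satisfies $\ell(x)\le j<\ell(y)$. Hence $\sum_jk_j^2\le Z(o)$, and Cauchy–Schwarz gives
$$\sum_xD(x)=2\sum_jk_j\le2\sqrt{LZ(o)}\le2\zeta N .$$

Since $\ell^*$ is nondecreasing along $o$, an inverted pair has $1\le|\ell(x)-\ell(y)|\le D(x)+D(y)$. Charge the pair to its member with larger $D$. A group has at most $h$ instances per level, so $x$ receives at most $4hD(x)$ charges from each of its eight neighboring groups. The sum of $I_{ab}$ over the $4K$ arcs is thus at most $64\zeta hN$. Divide by $4Kn^2$. ∎

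**Lemma 9.** *There is an absolute constant $C_0$ such that, for every ordering and all $a\ne b$,*
$$|X_{ab}-X_{ba}-U_{ab}|\le C_0\left(\frac\kappa W+\frac{\kappa I_{ab}}{n^2}+\frac1n\right).$$

*Proof.* For a list index $i$ in cell $j$, put $\bar\theta_i=1/2-\kappa j/W$. This is within $\kappa/W$ of the $i$-th risk of every group. Let $t_i$ and $f_i$ be the probability vectors proportional to $\bar\theta_i$ and $1-\bar\theta_i$. Their partial sums are within $O(\kappa/W+1/n)$ of $T_a(i)$ and $F_a(i)$ for every $a$.

Put $s_{ik}=1$ if the $i$-th instance of $a$ precedes the $k$-th instance of $b$, and $s_{ik}=-1$ otherwise. By (3), up to an error $O(\kappa/W+1/n)$, the difference $X_{ab}-X_{ba}$ equals
$$\sum_{i,k}\left(t_if_k\frac{1+s_{ik}}2-t_kf_i\frac{1-s_{ik}}2\right)=U_{ab}+\sum_{i,k}s_{ik}e_{ik},$$
where $e_{ik}=(t_if_k+t_kf_i)/2-1/n^2$.

The array $e$ is symmetric and has entries $O(\kappa/n^2)$. By symmetry, we may replace $s_{ik}$ in the last sum by $s_{ik}-\operatorname{sgn}(k-i)$. This difference vanishes unless the two instances lie in the same window or are inverted. There are at most $n^2/W+I_{ab}$ such pairs. ∎

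### C.4 The Gap

Set $\tau=d/W^2=1/(1539W)$ and $\zeta=\gamma/(128\cdot1539)$. Fix $\kappa\le\min\{1/8,\ \gamma/(24\cdot1539\,C_0)\}$. For large $K$ we have $1/n\le\kappa/W$. The bound of Lemma 9 is then at most $\gamma\tau/8$ whenever $I_{ab}/n^2\le1/W$, and the same holds for averages over the arcs. Put
$$g=\frac{\kappa\zeta^2}{L^2},\qquad \lambda=\frac g{2\tau}\le1,\qquad \varepsilon=\frac{\gamma g}{40}.$$
Let $A$ be the AUC of one fixed sorted ordering.

**YES case.** Sort the cells by level and keep each cell contiguous. In a pair of windows, break ties by node index in the first window and by reversed index in the second, so that tied pairs cancel. In the free windows, use each order of Lemma 5 exactly $d$ times.

Comparisons between different windows cancel in $U_{ab}$. So $W^2U_{ab}$ is $\omega(a,b)$ plus the contribution of the free windows. It equals $-4d-d$ on soft arcs and $-8d+3d$ on hard arcs. On nonadjacent pairs its absolute value is at most $2d+3d$. Hence $\Delta\mathrm{URF}\le5\tau$, and Lemma 9 gives $\Delta\mathrm{xAUC}\le(5+\gamma/8)\tau$. By Lemma 7, for either metric,
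$$J^*\ge A-\frac6n-\Big(5+\frac\gamma8\Big)\frac g2.\tag{6}$$

**NO case.** Consider any ordering $o$. If $Z(o)>\zeta^2N^2/L$, Lemma 7 gives $J(o)\le A+6/n-4g$.

Otherwise Lemma 8 applies. For an arc $a\to b$, pairs of instances with different levels contribute at most $h^2\omega(a,b)+2I_{ab}$ to $n^2U_{ab}$. Pairs with equal levels occur only in free windows. In one free window, choose an independent uniform instance from each group's cell. Then $o$ induces a random linear order of the nodes. Taking expectations in Lemma 5, this window contributes at most $h^2(20/3-2\gamma)\nu$ in total over all arcs. The average of $U_{ab}$ over the $8\nu$ arcs is therefore at most
$$\frac{-4d\nu-56d\nu+3d(20/3-2\gamma)\nu}{8\nu W^2}+\frac{32\zeta}W=-\Big(5+\frac\gamma2\Big)\tau .$$
By Lemma 9, the average of $X_{ab}-X_{ba}$ is at most $-(5+3\gamma/8)\tau$. Both disparities are thus at least $(5+3\gamma/8)\tau$, while $\mathrm{AUC}(o)\le A+6/n$.

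Combining the two possibilities for $Z(o)$ gives
$$J^*\le A+\frac6n-\Big(5+\frac{3\gamma}8\Big)\frac g2.\tag{7}$$

**Completing the proof.** The right sides of (6) and (7) differ by $\gamma g/8-12/n$. Since $g=\Theta(L^{-2})$ and $n\ge L^5$, this exceeds $2\varepsilon\ge(1+\lambda)\varepsilon$ for large $K$. Evaluating $J$ on an $\varepsilon$-optimal ordering therefore distinguishes YES from NO.

The construction takes polynomial time and has $\varepsilon=\Theta(1/\log^2K)$. For large $K$ it also has $\sigma=O(1/n)\le\varepsilon^2$ and $\xi=O(1/n^2)\le\varepsilon$. This proves NP-hardness and assertion 1.

For assertion 2, a 3-SAT formula on $s$ variables reduces to an input with $K,N=s^{O(1)}$ and $1/\sqrt\varepsilon=\Theta(\log K)$. An algorithm with the stated running time would decide it in time $2^{s^{o(1)}}$, contradicting ETH. ∎
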